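# A Banach space in which the Johnson–Lindenstrauss lemma holds only nonlinearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $0<\varepsilon<1$ we construct a separable reflexive Banach space $X$ whose $n$-point subsets embed with distortion $1+\varepsilon$ into subspaces of $X$ of dimension $O(\varepsilon^{-2}\log n)$. For linear maps of any fixed distortion $D$, subspaces of dimension $n^{c(\varepsilon,D)}$ are needed for infinitely many $n$. For each $\beta<1/2$, a variant has logarithmic dimension reduction at constant distortion and contains $m$-dimensional subspaces at distance at least $(\log\log m)^\beta$ from Euclidean space, for all large $m$. Thus the Johnson–Naor bound $2^{2^{O(\log^*m)}}$ fails without its linearity hypothesis.

## 1 Introduction

Any $n$ points of a Hilbert space can be moved into a subspace of dimension $O(\varepsilon^{-2}\log n)$ with distortion $1+\varepsilon$ [7]. Which other Banach spaces have such a property is a question of Johnson and Lindenstrauss [7, Problem 3]; see also [11]. The property refers only to distances, but the embedding in [7] is linear. Johnson and Naor showed that logarithmic dimension reduction by linear maps forces a space to be extremely close to Hilbert space [8]. We prove that the metric property is strictly weaker than its linear version.

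All spaces are real. For a Banach space $X$, an integer $n\ge2$ and $D\ge1$, let $d_X(n,D)$ be the least $d$ with the following property. For every $S\subset X$ with $|S|\le n$ there are a subspace $F\subset X$ of dimension at most $d$, a map $f:S\to F$, and $s>0$ such that
$$
s\|x-y\|\le\|f(x)-f(y)\|\le Ds\|x-y\|\qquad(x,y\in S).
$$
Define $d_X^{\rm lin}(n,D)$ in the same way, with $f$ required to be the restriction of a linear map.

**Theorem 1.1.** *For every $0<\varepsilon<1$ there is a separable reflexive Banach space $X$ such that*
$$
d_X(n,1+\varepsilon)\le C\varepsilon^{-2}\log n\qquad\text{for every }n\ge2, \tag{1.1}
$$
*while for every $D\ge1$ there is $c=c(\varepsilon,D)>0$ with*
$$
d_X^{\rm lin}(n,D)\ge n^{c}\qquad\text{for infinitely many }n. \tag{1.2}
$$

Other choices of parameters give a single space for all $\varepsilon$, or a space quantitatively farther from Hilbert space. Let $\Delta_X(m)$ be the supremum, over subspaces of $X$ of dimension at most $m$, of the Banach–Mazur distance to Euclidean space.

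**Theorem 1.2.**

(a) *Let $h:\mathbb N\to[1,\infty)$ satisfy $h(n)=n^{o(1)}$. There is a separable reflexive Banach space $X$ such that*
$$
d_X(n,1+\varepsilon)\le C\varepsilon^{-2}\log n\qquad(0<\varepsilon<1,\ n\ge n_0(X,\varepsilon)),
$$
*and, for every $D\ge1$, we have $d_X^{\rm lin}(n,D)>h(n)$ for infinitely many $n$.*

(b) *Let $0<\beta<1/2$. There are a separable reflexive Banach space $X$ and $D_\beta<\infty$ such that $d_X(n,D_\beta)\le C\log n$ for every $n\ge2$, and*
$$
\Delta_X(m)\ge(\log\log m)^\beta\qquad\text{for all sufficiently large }m. \tag{1.3}
$$

The constant $C$ is absolute, and the receiving subspace can be chosen independently of the point set. The linear lower bounds concern targets inside $X$, as in [8, Theorem 1.1]. The spaces are built for this purpose, and we make no claim about classical spaces. We do not determine how fast $\Delta_X$ can grow in a space with logarithmic dimension reduction.

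### 1.1 Earlier results and the role of linearity

Johnson and Naor proved that $d_X^{\rm lin}(n,D)=O(\log n)$, for one fixed $D$, implies
$$
\Delta_X(m)\le2^{2^{O(\log^*m)}}, \tag{1.4}
$$
where $\log^*$ is the iterated logarithm [8, Theorem 1.1]. The right side grows more slowly than every fixed iterate of the logarithm. Hence (1.3) shows that linearity cannot be removed from their theorem. They also proved that the 2-convexified Tsirelson space, which is not isomorphic to Hilbert space, has logarithmic dimension reduction [8, Theorem 1.2]. Their embedding is linear. To our knowledge, the same is true in every previously known example.

For $\ell_p$ with $p\ne2$, linear maps require polynomial dimension, by Charikar–Sahai [3] and Lee–Mendel–Naor [10]. For $p=1$, so do nonlinear maps [2]. The closest predecessor of our result is the recent theorem of [13]: for $1<p<\infty$, nonlinear maps reach $\ell_p^d$ with $d=n^{o(1)}$ at any fixed distortion greater than one. This separates linear from nonlinear reduction, but does not reach the Johnson–Lindenstrauss dimension. For $p>2$, Naor and Ren showed that $O(\log n)$ coordinates do not suffice [12].

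### 1.2 Method and organization

As in [8], we keep an initial part of the space, of dimension $O(\log n)$, and send the rest into Hilbert space. Here the second step is nonlinear.

Sections 2 and 3 construct a homogeneous map $\Omega$ between two Euclidean spaces. It extracts the large coefficients of a vector in one nearly orthogonal family and transfers them to another, with a cutoff spread over $\ell$ dyadic levels. It is a relative of the Kalton–Peck map [9], whose behavior under linear operators is governed by commutator estimates [14]. We show that, on the differences of any $n$ points, $\Omega$ agrees with the increments of a function up to relative error $O(\sqrt{\log\log n/\ell})$. The proof uses the weighted projection of [13] and adapts the averaging of truncations in [13, Section 7]. The double logarithm is what lets us place many blocks between the dimensions $\log n$ and $n$.

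Section 4 couples a chain of Euclidean blocks through these maps, in the manner of the twisted sums of [4, 9]. The coupling coefficients are those of $1-(1-z)^\alpha$. As with Babenko's conditional basis [1], cutting the chain anywhere has bounded cost, while the total effect of the coupling grows as a power of its length. A Walsh configuration, of the kind used in [3, 8, 10], detects this growth.

Section 5 takes an $\ell_2$-sum of such chains and proves both theorems. Appendix A contains the scalar estimate behind the cutting property.

Besides the Johnson–Lindenstrauss lemma and standard facts, we use two external results, stated as Lemmas 2.1 and 5.2. Euclidean norms are written $|\cdot|$. Logarithms without a subscript are natural, and
$$
H(n)=4\log(2n).
$$

## 2 Truncating a normalized gradient

Let $S$ be a subset of a Euclidean space with $2\le|S|\le n$, and write $H=H(n)$. Let $\mathcal E$ contain one ordering $e=(x,y)$ of each pair of distinct points of $S$. The space of *normalized gradients* is
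$$
V=\left\{\left(\frac{g(x)-g(y)}{|x-y|}\right)_{(x,y)\in\mathcal E}:\ g:S\to\mathbb R\right\}.
$$

**Lemma 2.1 (Weighted projection [13, Lemma 4.2]).** *Given a strictly positive probability $\lambda$ on $\mathcal E$, one can find a probability $\sigma\ge\lambda/2$ such that the orthogonal projection $P:L_2(\sigma)\to V$ satisfies $\sum_f|P_{ef}|\le H$ for every $e\in\mathcal E$.*

In [13] the edge lengths are $L_p$ distances, which include all Euclidean distances. The lemma is deduced there from the electrical-flow localization theorem of Gurel-Gurevich, Nachmias and Sachdeva [6], which sharpens [15].

For an integer $\ell\ge1$, define the averaged truncation
$$
\phi_\ell(t)=\frac1\ell\sum_{q=1}^{\ell}t\,\mathbf 1_{\{|t|>2^{-q}\}}.
$$
Applied coordinatewise, it moves a gradient only slightly away from $V$.

**Lemma 2.2 (Averaged truncation).** *With $\sigma$ and $P$ as above, every $c\in V$ satisfies*
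$$
\|(I-P)\phi_\ell(c)\|_{L_2(\sigma)}^2\le\frac{5+\log_2H}{\ell}\sum_{e:\ |c_e|>2^{-\ell}/H}\sigma_ec_e^2 .
$$

*Proof.* Norms and inner products in this proof refer to $\sigma$. A subscript on $c$ retains the entries whose moduli lie in the indicated range. Fix $t>0$. Since $(I-P)c=0$, and $c_{>t}$ and $c_{\le t}$ have disjoint supports,
$$
\|(I-P)c_{>t}\|_2^2=-\langle c_{>t},(I-P)c_{\le t}\rangle=\langle c_{>t},Pc_{\le t}\rangle .
$$
The last expression equals
$$
\langle c_{>Ht},Pc_{\le t}\rangle+\langle c_{(t,Ht]},Pc_{\le t/H}\rangle+\langle c_{(t,Ht]},Pc_{(t/H,t]}\rangle .
$$
Use the row-sum bound on the first two terms and the $L_2$ contraction on the third. This gives
$$
\|(I-P)c_{>t}\|_2^2\le Ht\,\|c_{>Ht}\|_1+t\,\|c_{>t}\|_1+\tfrac12\|c_{(t/H,Ht]}\|_2^2 .
$$

Sum over $t=2^{-1},\dots,2^{-\ell}$. By geometric summation, an edge $e$ contributes at most $2\sigma_ec_e^2$ to each of the first two terms. It occurs in the third term for at most $2\log_2H+1$ values of $t$. It contributes nothing if $|c_e|\le2^{-\ell}/H$. Convexity of the squared norm finishes the proof. ∎

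## 3 A nonlinear map between dictionaries

A *$\mu$-dictionary* is a finite family $(a(\omega))_{\omega\in\Gamma}$ of Euclidean unit vectors with $|\langle a(\omega),a(\omega')\rangle|\le\mu$ for $\omega\ne\omega'$. Expanding the square gives
$$
\Big|\sum_\omega w_\omega a(\omega)\Big|^2\le\|w\|_2^2+\mu\|w\|_1^2\qquad(w\in\mathbb R^\Gamma). \tag{3.1}
$$
We also need a standard form of Bessel's inequality. If $|v|=1$, $c_\omega=\langle v,a(\omega)\rangle$ and $\theta>\sqrt\mu$, then
$$
B:=\sum_{|c_\omega|>\theta}c_\omega^2\le\frac1{1-\mu/\theta^2},\qquad \sum_{|c_\omega|>\theta}|c_\omega|\le\frac B\theta . \tag{3.2}
$$
The second inequality is immediate. For the first, write $B=\langle v,\sum_{|c_\omega|>\theta}c_\omega a(\omega)\rangle$. Then (3.1) gives $B^2\le B+\mu B^2/\theta^2$.

Let $(a(\omega))\subset E$ and $(a'(\omega))\subset E'$ be $2^{-6\ell}$-dictionaries in finite-dimensional Euclidean spaces, with the same index set. Their *transfer map of depth $\ell$* is the map $\Omega:E\to E'$ given by $\Omega(0)=0$ and
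$$
\Omega(x)=|x|\sum_\omega\phi_\ell\left(\frac{\langle x,a(\omega)\rangle}{|x|}\right)a'(\omega).
$$
It satisfies $\Omega(tx)=t\Omega(x)$ for every real $t$. Directly from the definition,
$$
\Omega(a(\omega))=a'(\omega),\qquad \Omega(x)=0\quad\text{if }\max_\omega|\langle x,a(\omega)\rangle|\le2^{-\ell}|x|. \tag{3.3}
$$
Put
$$
\delta(n,\ell)=\left(\frac{18\log_2H(n)}{\ell}\right)^{1/2}.
$$

**Proposition 3.1 (Potentials for the transfer map).** *For $n\ge2$ and every $S\subset E$ with $|S|\le n$, there is $G:S\to E'$ such that*
$$
|G(x)-G(y)-\Omega(x-y)|\le\delta(n,\ell)\,|x-y|\qquad(x,y\in S). \tag{3.4}
$$
*Moreover, for all $x,y\in E$,*
$$
|\Omega(x)-\Omega(y)|\le|x-y|+3\delta(3,\ell)(|x|+|y|). \tag{3.5}
$$

*Proof.* For a unit vector $v$, set $u_\omega=\phi_\ell(\langle v,a(\omega)\rangle)$. By (3.2) with $\theta=2^{-\ell}$,
$$
\|u\|_2^2\le1+2^{1-4\ell},\qquad\|u\|_1\le2^{\ell+1}. \tag{3.6}
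$$
Thus (3.1) gives $|\Omega(v)|^2\le1+6\cdot2^{-4\ell}$, and consequently
$$
|\Omega(x)|\le(1+2^{-\ell})|x|. \tag{3.7}
$$
Write $H=H(n)$. If $H>2^\ell$, then $G=0$ satisfies (3.4). We may therefore assume $H\le2^\ell$ and $|S|\ge2$.

For $e=(x,y)\in\mathcal E$, put
$$
v_e=\frac{x-y}{|x-y|},\qquad Q_e(G)=\left|\Omega(v_e)-\frac{G(x)-G(y)}{|x-y|}\right|^2 .
$$
Fix a strictly positive probability $\lambda$ on $\mathcal E$, and take $\sigma,P$ from Lemma 2.1. For each $\omega$, the vector $c^\omega=(\langle v_e,a(\omega)\rangle)_e$ belongs to $V$. Set
$$
u^\omega=\phi_\ell(c^\omega),\qquad w^\omega=(I-P)u^\omega .
$$
Choose $g^\omega:S\to\mathbb R$ with normalized gradient $Pu^\omega$, and let $G=\sum_\omega g^\omega a'(\omega)$. Writing $w_e=(w_e^\omega)_\omega$, we obtain from (3.1)
$$
Q_e(G)\le\|w_e\|_2^2+2^{-6\ell}\|w_e\|_1^2 .
$$

Sum Lemma 2.2 over $\omega$, and apply (3.2) at each edge with $\theta=2^{-\ell}/H\ge2^{-2\ell}$. This yields
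$$
\sum_e\sigma_e\|w_e\|_2^2\le\frac{2(5+\log_2H)}\ell .
$$
The row-sum bound and (3.6) give $\|w_e\|_1\le(1+H)2^{\ell+1}\le2^{2\ell+2}$. Hence $2^{-6\ell}\|w_e\|_1^2\le4/\ell$. Since $\lambda\le2\sigma$ and $\log_2H\ge2$,
$$
\sum_e\lambda_eQ_e(G)\le\frac{28+4\log_2H}{\ell}\le\delta(n,\ell)^2. \tag{3.8}
$$

To obtain one $G$ for all edges, consider
$$
\mathcal C=\{r\in\mathbb R^{\mathcal E}:\text{ some }G\text{ satisfies }Q_e(G)\le r_e\text{ for every }e\}.
$$
This set is convex and stable under increasing coordinates. It is closed, because a bound on all the $Q_e(G)$ bounds $G$ up to translation.

Suppose that the constant vector $\delta(n,\ell)^2$ is not in $\mathcal C$. Separation gives a probability $\lambda$ with $\inf_G\sum_e\lambda_eQ_e(G)>\delta(n,\ell)^2$. Because $Q_e\ge0$, this persists after mixing in a small multiple of the uniform probability. That contradicts (3.8) and proves (3.4).

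Finally, apply (3.4) to $\{0,x,y\}$. The values of $G$ cancel, leaving
$$
|\Omega(x)-\Omega(y)-\Omega(x-y)|\le2\delta(3,\ell)(|x|+|y|).
$$
Now (3.5) follows from (3.7) and $2^{-\ell}\le\delta(3,\ell)$. ∎

## 4 The finite-dimensional spaces

Throughout this section, fix $0<\alpha<1/2$ and integers $J\ge100$, $L\ge J^2$. We construct a normed space $Z(\alpha,J,L)$.

### 4.1 Blocks and coupling coefficients

Set
$$
\ell_j=LJ^{10j}\quad(0\le j\le J),\qquad m_j=2^{14\ell_j}\quad(1\le j\le J),\qquad m=\sum_{j=1}^Jm_j\le2m_J .
$$
Since $J\log_2J\le L$, we have $\log_2\ell_J\le11L$. Also $H(m+2)\le64\ell_J$. Therefore
$$
\ell_J\le2^{\ell_1},\qquad\log_2H(m+2)\le15\ell_0 . \tag{4.1}
$$

Let $\Gamma=\mathbb F_2^{30\ell_J}$, with characters $\chi_\xi(\omega)=(-1)^{\xi\cdot\omega}$. There are disjoint sets $Y_1,\dots,Y_J\subset\Gamma$ with $|Y_j|=m_j$ and
$$
\Big|\frac1{m_j}\sum_{\xi\in Y_j}\chi_\xi(\omega)\Big|\le2^{-6\ell_j}\qquad(\omega\ne0). \tag{4.2}
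$$
Indeed, sample all $m$ elements independently and uniformly. A repetition has probability at most $m^2/(2|\Gamma|)<1/2$. By Hoeffding's inequality and (4.1), the probability that (4.2) fails for some $j,\omega$ is at most
$$
2J\,2^{30\ell_J}\exp(-4^{\ell_1}/2)<1/2 .
$$

The *$j$th block* is the Euclidean space $E_j$ with orthonormal basis $(e_\xi)_{\xi\in Y_j}$. By (4.2), the vectors
$$
a_j(\omega)=m_j^{-1/2}\sum_{\xi\in Y_j}\chi_\xi(\omega)e_\xi\qquad(\omega\in\Gamma)
$$
form a $2^{-6\ell_j}$-dictionary. For $i<j$, let $\Omega_{ij}:E_j\to E_i$ be the transfer map of depth $\ell_i$.

Define
$$
p_0=1,\qquad p_t=\prod_{s=1}^t\Big(1-\frac\alpha s\Big),\qquad\kappa_t=p_{t-1}-p_t=\frac{\alpha p_{t-1}}t\qquad(t\ge1).
$$
Then
$$
\kappa_t>0,\qquad\sum_{s=1}^t\kappa_s=1-p_t,\qquad0<p_t\le(t+1)^{-\alpha}. \tag{4.3}
$$

**Lemma 4.1 (Renewal estimate).** *Let $0\le k\le J$, and let $t_1,\dots,t_J,\theta\ge0$ satisfy*
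$$
t_i\le\sum_{j>i}\kappa_{j-i}t_j+\theta\qquad(1\le i\le k).
$$
*Then, with $B_\alpha=8\alpha/(1-4\alpha^2)$,*
$$
\Big(\sum_{i\le k}t_i^2\Big)^{1/2}\le B_\alpha\Big(\sum_{j>k}t_j^2\Big)^{1/2}+J^{3/2}\theta .
$$

This is proved in Appendix A.

Let $E=E_1\oplus\dots\oplus E_J$ with its Euclidean norm. We write $z_j$ for the blocks of $z\in E$, and $z_{\le k}$, $z_{<k}$, $z_{>k}$ for the corresponding coordinate projections. Define $w=\Psi(z)$ by the descending recursion
$$
w_i=z_i+\sum_{j>i}\kappa_{j-i}\,\Omega_{ij}(w_j)\qquad(i=J,\dots,1), \tag{4.4}
$$
and put $\rho(z)=|\Psi(z)|$. We have $\rho(tz)=|t|\rho(z)$. The last nonzero block of $z$ is unchanged by $\Psi$, so $\rho(z)>0$ for $z\ne0$.

Put $\delta=17J^{-5}$. Since $\ell_i/\ell_{i-1}=J^{10}$ and $18\cdot15<17^2$,
$$
\delta(n,\ell_i)\le\delta\qquad\text{whenever }\log_2H(n)\le15\ell_{i-1}. \tag{4.5}
$$
In particular, (3.5) gives, for all $i<j$,
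$$
|\Omega_{ij}(x)-\Omega_{ij}(y)|\le|x-y|+3\delta(|x|+|y|). \tag{4.6}
$$

### 4.2 Euclidean tails and the norm

**Lemma 4.2 (Euclidean tails).** *Let $0\le k<J$ and $n\ge2$ satisfy $\log_2H(n)\le15\ell_k$. For every $S\subset E$ with $|S|\le n$, there is $G:S\to\bigoplus_{i>k}E_i$ such that*
$$
|G(z)-G(z')-\Psi(z-z')_{>k}|\le\frac1J\,|\Psi(z-z')_{>k}|\qquad(z,z'\in S).
$$

*Proof.* We define the components $G_i:S\to E_i$ in descending order. Suppose that $G_j$ is defined for all $j>i$. Apply Proposition 3.1 to $\Omega_{ij}$ and the set $G_j(S)$. By (4.5), this gives a potential $G_{ij}$ with relative error at most $\delta$. Set
$$
G_i(z)=z_i+\sum_{j>i}\kappa_{j-i}\,G_{ij}(G_j(z)).
$$

Fix $z,z'\in S$. Write $w=\Psi(z-z')$, $R=|w_{>k}|$ and $g_i=G_i(z)-G_i(z')$. We claim that
$$
|g_i-w_i|\le11(J-i)\delta R\qquad(k<i\le J).
$$
This holds for $i=J$. Assume it for all $j>i$. Then $|w_j|\le R$ and, since $11J\delta\le1$, also $|g_j|\le2R$. By (3.4) and (4.6),
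$$
\begin{aligned}
\big|G_{ij}(G_j(z))-G_{ij}(G_j(z'))-\Omega_{ij}(w_j)\big|
&\le\delta|g_j|+|g_j-w_j|+3\delta(|g_j|+|w_j|)\\
&\le|g_j-w_j|+11\delta R .
\end{aligned}
$$
Multiply by $\kappa_{j-i}$ and sum over $j>i$. These coefficients have sum at most one, so (4.4) gives the claim for $i$. The total error is at most $11J^{3/2}\delta R\le R/J$. ∎

Let $\|\cdot\|$ be the Minkowski functional of the convex hull of $\{\rho\le1\}$. Then
$$
\|z\|\le\rho(z)\le\frac{J+1}{J-1}\|z\|. \tag{4.7}
$$
Only the second inequality needs proof. If $t>\|z\|$, Carathéodory's theorem gives $z=z^{(1)}+\dots+z^{(m+1)}$ with $\sum_s\rho(z^{(s)})\le t$. By (4.1), Lemma 4.2 applies with $k=0$ to the partial sums, including zero. Hence
$$
(1-1/J)\rho(z)\le|G(z)-G(0)|\le(1+1/J)\sum_s\rho(z^{(s)})\le(1+1/J)t .
$$
This proves (4.7). In particular $\|\cdot\|$ is a norm, and we set $Z(\alpha,J,L)=(E,\|\cdot\|)$.

### 4.3 Cutting between blocks

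Define
$$
\Lambda=\Lambda(\alpha,J)=\frac{1+B_\alpha+1/J}{1-1/J}.
$$
This quantity increases with $\alpha$ and decreases with $J$. It tends to one as $\alpha\to0$ and $J\to\infty$.

**Lemma 4.3 (Cutting).** *For $0\le k\le J$ and $z\in E$, the numbers*
$$
\rho(z)\qquad\text{and}\qquad N=\big(\rho(z_{\le k})^2+|\Psi(z)_{>k}|^2\big)^{1/2}
$$
*are within a factor $\Lambda$ of each other.*

*Proof.* Let $w=\Psi(z)$ and $w'=\Psi(z_{\le k})$. Then $w'_{>k}=0$ and $N=|w'+w_{>k}|$. By (4.4) and (4.6), the numbers $t_i=|w_i-w_i'|$ satisfy the hypothesis of Lemma 4.1 with $\theta=3\delta(|w|+|w'|)$. Since $3J^{3/2}\delta\le1/J$,
$$
\big||w|-N\big|\le|w_{\le k}-w'|\le B_\alpha|w_{>k}|+\frac{|w|+N}J .
$$
Use $|w_{>k}|\le\min\{|w|,N\}$ and rearrange. ∎

**Proposition 4.4 (Reduction to the initial blocks).** *Let $1\le b\le J$ and $n\ge2$ satisfy $\log_2H(n)\le15\ell_b$. Every $S\subset Z(\alpha,J,L)$ with $|S|\le n$ admits a map $\Phi$ into a Euclidean space such that, for $z,z'\in S$,*
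$$
\Lambda^{-4}\|z-z'\|\le\big(\|(z-z')_{<b}\|^2+|\Phi(z)-\Phi(z')|^2\big)^{1/2}\le\Lambda^4\|z-z'\| .
$$

*Proof.* Put $y=z-z'$. Apply Lemma 4.3 to $y$ with $k=b$, and then to $y_{\le b}$ with $k=b-1$. Since $\Psi(y_{\le b})_{>b-1}=y_b$, the number $\rho(y)$ is within a factor $\Lambda^2$ of
$$
\big(\rho(y_{<b})^2+|y_b|^2+|\Psi(y)_{>b}|^2\big)^{1/2}.
$$
Take $G$ from Lemma 4.2 with $k=b$, or $G=0$ if $b=J$. Set $\Phi(z)=(z_b,G(z))$.

Replacing $\rho(y_{<b})$ by $\|y_{<b}\|$ and $|\Psi(y)_{>b}|$ by $|G(z)-G(z')|$ changes the displayed quantity by a factor at most $\Lambda$. Replacing $\rho(y)$ by $\|y\|$ costs one more such factor. ∎

### 4.4 A Walsh configuration

For $\omega\in\Gamma$, define
$$
z(\omega)=\sum_{j=1}^Jp_{J-j}\,a_j(\omega).
$$
Below, $\xi$ ranges over $Y_1\cup\dots\cup Y_J$.

**Lemma 4.5 (Test vectors).** *We have*
$$
\|e_\xi\|\le1,\qquad\tfrac12\sqrt J\le\|z(\omega)\|\le\sqrt J,\qquad\|z(\omega)-z(\omega')\|\ge\sqrt J\quad(\omega\ne\omega'). \tag{4.8}
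$$
*Every linear map $T$ from $E$ into a Hilbert space satisfies*
$$
\frac1{|\Gamma|}\sum_\omega|Tz(\omega)|^2\le\frac{J^{1-2\alpha}}{1-2\alpha}\max_\xi|Te_\xi|^2. \tag{4.9}
$$
*Consequently $Z(\alpha,J,L)$ is at distance at least $\frac12\sqrt{1-2\alpha}\,J^\alpha$ from Euclidean space.*

*Proof.* If $\xi\in Y_j$, then $|\langle e_\xi,a_j(\omega)\rangle|=2^{-7\ell_j}$ for every $\omega$. By (3.3), each $\Omega_{ij}(e_\xi)$ vanishes. Thus $\Psi(e_\xi)=e_\xi$.

On the other hand, $\Omega_{ij}(a_j(\omega))=a_i(\omega)$. Descending induction in (4.4), using (4.3), gives
$$
\Psi(z(\omega))=\sum_{j=1}^Ja_j(\omega).
$$
Hence $\rho(z(\omega))=\sqrt J$. With (4.7), this proves the first two assertions of (4.8).

For $\omega\ne\omega'$, the dictionary property gives $|\Psi(z(\omega))-\Psi(z(\omega'))|\ge1.3\sqrt J$. Lemma 4.2, applied with $k=0$ to $\{0,z(\omega),z(\omega')\}$, yields
$$
(1+1/J)\,\rho(z(\omega)-z(\omega'))\ge(1.3-2/J)\sqrt J .
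$$
The last assertion of (4.8) follows from (4.7) and $J\ge100$.

The sets $Y_j$ are disjoint, so the characters that occur in $z(\omega)$ are orthonormal. The left side of (4.9) therefore equals
$$
\sum_{j=1}^J\frac{p_{J-j}^2}{m_j}\sum_{\xi\in Y_j}|Te_\xi|^2 .
$$
By (4.3), $\sum_jp_{J-j}^2\le\sum_{t=1}^Jt^{-2\alpha}\le J^{1-2\alpha}/(1-2\alpha)$. This proves (4.9). Comparing it with (4.8) gives the distance bound. ∎

## 5 Dimension bounds and linear embeddings

Let $Z_g=Z(\alpha_g,J_g,L_g)$ for $g\ge1$, where
$$
\sup_g\alpha_g<\tfrac12,\qquad L_{g+1}\ge L_gJ_g^{10J_g}. \tag{5.1}
$$
The space
$$
X=(\ell_2\oplus Z_1\oplus Z_2\oplus\cdots)_2
$$
is separable and reflexive. In this formula and its later uses, the first summand is the usual sequence Hilbert space. Put $\overline\Lambda_g=\sup_{g'\ge g}\Lambda(\alpha_{g'},J_{g'})$.

### 5.1 The nonlinear upper bound

List the blocks of $Z_1,Z_2,\dots$ consecutively. By (5.1), their dimensions are strictly increasing powers of two. Given $n\ge2$, let $Z_{g(n)}$ be the summand containing the first block of dimension greater than $\log n$. Note that $g(n)\to\infty$.

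**Proposition 5.1.** *For $n\ge2$ and $0<\eta\le1$,*
$$
d_X\big(n,(1+\eta)\overline\Lambda_{g(n)}^{\,8}\big)\le C\eta^{-2}\log n .
$$

*Proof.* Write $g=g(n)$, and let the block just selected be the $b$th block of $Z_g$. With the parameters of $Z_g$,
$$
H(n)\le8\log n<8\cdot2^{14\ell_b}\le2^{15\ell_b}.
$$
Thus Proposition 4.4 applies in $Z_g$ with this $b$. By (5.1), it applies in every later summand with $b=1$.

Let $S\subset X$ have at most $n$ points. Apply the proposition to the projections of $S$ onto $Z_g,Z_{g+1},\dots$, obtaining maps $\Phi_g,\Phi_{g+1},\dots$. Translate them so that they all vanish at the projections of one fixed point of $S$. For $x=(x_0,x_1,\dots)\in S$, put
$$
\pi x=(x_1,\dots,x_{g-1},(x_g)_{<b}),\qquad\Phi(x)=(x_0,\Phi_g(x_g),\Phi_{g+1}(x_{g+1}),\dots).
$$
Summing squares shows that $\Phi$ takes values in a Hilbert space, and that
$$
\big(\|\pi x-\pi y\|^2+|\Phi(x)-\Phi(y)|^2\big)^{1/2}
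$$
is within a factor $\overline\Lambda_g^{\,4}$ of $\|x-y\|$ for all $x,y\in S$.

The blocks in the range of $\pi$ have dimensions that are distinct powers of two, each at most $\log n$. So this range has dimension at most $2\log n$. Apply the Johnson–Lindenstrauss lemma to $\Phi(S)$, and place the image in the first $O(\eta^{-2}\log n)$ coordinates of the Hilbert summand of $X$. Together with $\pi$, this is the required embedding. ∎

### 5.2 A polynomial obstruction to linear embeddings

We use the following case of [5, Corollary 1.3].

**Lemma 5.2 (Giladi–Naor–Schechtman).** *There is an absolute $c_0>0$ with the following property. Suppose that a maximal $c_0r^{-5/2}$-separated subset of the unit ball of an $r$-dimensional normed space embeds into Hilbert space with distortion $D$. Then that normed space is at Banach–Mazur distance at most $2D$ from Euclidean space.*

Put
$$
M_g=\dim(Z_1\oplus\dots\oplus Z_{g-1}),\qquad n_g=2^{31L_gJ_g^{10J_g}}.
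$$
If $L_g\ge M_g$ for every $g$, then the second condition in (5.1) holds automatically.

**Proposition 5.3.** *Suppose that $\alpha_g\le1/4$ and $L_g\ge M_g$ for every $g$. There is an absolute $c_1>0$ such that, for all sufficiently large $g$,*
$$
d_X^{\rm lin}(n_g,D)>2^{L_g}\qquad\text{whenever }1\le D\le c_1J_g^{\alpha_g}.
$$

*Proof.* Omit the subscript $g$ from $\alpha,J,L,M$, and use the notation of Section 4 for $Z_g$. Write $X=X'\oplus_2X''$, where $X'=Z_1\oplus\dots\oplus Z_{g-1}$ and $X''$ consists of the remaining summands.

We first show that every subspace of $X''$ of dimension $r\le2^L$ is within an absolute distance $K$ of Euclidean space. By volume comparison, the net in Lemma 5.2 has at most $n'=\lceil(1+2r^{5/2}/c_0)^r\rceil$ points. For large $g$,
$$
H(n')\le Cr^2\le2^{15L}.
$$
Proposition 4.4 therefore applies with $b=1$ in each of $Z_g,Z_{g+1},\dots$. Since $\Lambda(1/4,100)<4$, the net embeds into Hilbert space with distortion at most $4^8$. Lemma 5.2 gives the assertion with $K=2\cdot4^8$. Set $c_1=1/(8K)$.

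The set
$$
S=\{0\}\cup\{e_\xi\}_\xi\cup\{z(\omega):\omega\in\Gamma\}\subset Z_g
$$
has at most $n_g$ points and spans $Z_g$. Suppose that a linear map $T:Z_g\to X$ of rank at most $2^L$ satisfies
$$
\|x-y\|\le\|Tx-Ty\|\le D\|x-y\|\qquad(x,y\in S), \tag{5.2}
$$
where $D\le c_1J^\alpha$. Write $T=(T',T'')$ according to $X=X'\oplus_2X''$.

The range of $T''$ carries a Euclidean norm between $\|\cdot\|$ and $K\|\cdot\|$. Since $\|T''e_\xi\|\le D$, inequality (4.9) gives
$$
\frac1{|\Gamma|}\sum_\omega\|T''z(\omega)\|^2\le2K^2D^2J^{1-2\alpha}\le\frac J{32}.
$$
Hence at least half of the indices $\omega$ satisfy $\|T''z(\omega)\|\le\sqrt J/4$.

All the points $T'z(\omega)$ lie in the ball of radius $D\sqrt J$ in the $M$-dimensional space $X'$. A $\sqrt J/2$-separated subset of this ball has at most
$$
(1+4D)^M\le(5J)^L<|\Gamma|/2
$$
elements. So two distinct indices $\omega,\omega'$ among those just selected satisfy $\|T'z(\omega)-T'z(\omega')\|<\sqrt J/2$. For this pair,
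$$
\|Tz(\omega)-Tz(\omega')\|<\sqrt J\le\|z(\omega)-z(\omega')\|,
$$
by (4.8). This contradicts (5.2). ∎

### 5.3 Completion of the proofs

*Proof of Theorem 1.1.* Choose $0<\alpha\le1/4$ and $J_*\ge100$ such that $\Lambda(\alpha,J_*)^8\le1+\varepsilon/3$. Let $\alpha_g=\alpha$, and let $(J_g)$ be a sequence of integers at least $J_*$ that takes each such value infinitely often. Set $L_g=\max\{J_g^2,M_g\}$ recursively. Proposition 5.1 with $\eta=\varepsilon/3$ gives (1.1).

Given $D\ge1$, fix $J\ge J_*$ with $c_1J^\alpha\ge D$. For every large $g$ with $J_g=J$, Proposition 5.3 gives
$$
d_X^{\rm lin}(n_g,D)>2^{L_g}=n_g^{\,c},\qquad c=\frac1{31J^{10J}}.
$$
This proves (1.2). ∎

*Proof of Theorem 1.2.* For (a), take $\alpha_g=1/(g+3)$ and $J_g=(g+3)^{g+3}$. Then $\overline\Lambda_g\to1$ and $J_g^{\alpha_g}\to\infty$. Recursively choose $L_g\ge\max\{J_g^2,M_g\}$ so large that $h(n_g)\le2^{L_g}$. This is possible because $h(n)=n^{o(1)}$ and $J_g$ is fixed before $L_g$. Proposition 5.1, with $\eta=\varepsilon/3$ and $n$ large, gives the upper bound. Proposition 5.3 gives the lower bound.

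For (b), fix $\beta<\alpha<1/2$ and take
$$
\alpha_g=\alpha,\qquad J_g=100\cdot2^{g-1},\qquad L_1=J_1^2,\qquad L_{g+1}=L_gJ_g^{10J_g}.
$$
Proposition 5.1 gives logarithmic dimension reduction with $D_\beta=2\Lambda(\alpha,100)^8$.

Since $J_g$ grows geometrically, $\log L_{g+1}\le CJ_g\log J_g$. Hence $\log\log\dim Z_{g+1}\le CJ_g\log J_g$. If $\dim Z_g\le m<\dim Z_{g+1}$, Lemma 4.5 gives
$$
\Delta_X(m)\ge\tfrac12\sqrt{1-2\alpha}\,J_g^\alpha,\qquad\text{while}\qquad\log\log m\le CJ_g\log J_g .
$$
As $\beta<\alpha$, this implies (1.3). ∎

## A The renewal estimate

*Proof of Lemma 4.1.* Put $q_0=1$ and $q_u=\prod_{s=1}^u(1+\alpha/s)$. The binomial series gives
$$
1-\sum_{t\ge1}\kappa_tz^t=(1-z)^\alpha,\qquad(1-z)^{-\alpha}=\sum_{s\ge0}r_sz^s,
$$
where $r_0=1$ and $r_s=\alpha q_{s-1}/s\in(0,1]$ for $s\ge1$.

Let $A$ be the strictly upper triangular $k\times k$ matrix with entries $\kappa_{j-i}$. By these identities, $(I-A)^{-1}$ is upper triangular with nonnegative entries $r_{j-i}$. Applying it to the hypothesis gives, for $0\le u<k$,
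$$
t_{k-u}\le\sum_{v=1}^{J-k}W_{uv}\,t_{k+v}+J\theta,\qquad W_{uv}=\sum_{s=0}^ur_s\kappa_{u+v-s}.
$$
It remains to prove that $W$ has Euclidean operator norm at most $B_\alpha$.

The entries have the closed form familiar from the generalized arcsine law:
$$
W_{uv}=\frac{\alpha\,q_u\,p_{v-1}}{u+v}\qquad(u\ge0,\ v\ge1).
$$
For $u=0$, this is the definition of $\kappa_v$. The induction step is
$$
W_{uv}=W_{u-1,v+1}+r_u\kappa_v=\frac{\alpha q_{u-1}p_{v-1}}{u+v}\left(1-\frac\alpha v+\frac{\alpha(u+v)}{uv}\right)=\frac{\alpha q_up_{v-1}}{u+v}.
$$

Write $x=u+1$. Since $q_u\le2x^\alpha$, $p_{v-1}\le v^{-\alpha}$ and $u+v\ge\max\{x,v\}$,
$$
W_{x-1,v}\le2\alpha\,\frac{(x/v)^\alpha}{\max\{x,v\}}.
$$
Split each of the following sums at $x=v$ and compare the decreasing summands with integrals. Because
$$
2\alpha\left(\frac1{1/2-\alpha}+\frac1{1/2+\alpha}\right)=B_\alpha,
$$
we obtain
$$
\sum_{v\ge1}W_{x-1,v}\,v^{-1/2}\le B_\alpha x^{-1/2},\qquad\sum_{x\ge1}W_{x-1,v}\,x^{-1/2}\le B_\alpha v^{-1/2}.
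$$
Schur's test gives $\|W\|\le B_\alpha$. ∎

## References

[1] K. I. Babenko, On conjugate functions, *Dokl. Akad. Nauk SSSR* 62 (1948), 157–160.

[2] B. Brinkman and M. Charikar, On the impossibility of dimension reduction in $\ell_1$, *J. ACM* 52 (2005), 766–788.

[3] M. Charikar and A. Sahai, Dimension reduction in the $\ell_1$ norm, *Proc. 43rd IEEE FOCS*, 2002.

[4] P. Enflo, J. Lindenstrauss and G. Pisier, On the "three space problem", *Math. Scand.* 36 (1975), 199–210.

[5] O. Giladi, A. Naor and G. Schechtman, Bourgain's discretization theorem, *Ann. Fac. Sci. Toulouse Math.* 21 (2012), 817–837; arXiv:1110.5368.

[6] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, electrical-flow localization theorem, as stated and proved in [13, Lemma 4.1 and Appendix A].

[7] W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984), 189–206.

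[8] W. B. Johnson and A. Naor, The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite, *Discrete Comput. Geom.* 43 (2010), 542–553; arXiv:0807.1919.

[9] N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.* 255 (1979), 1–30.

[10] J. R. Lee, M. Mendel and A. Naor, Metric structures in $L_1$: dimension, snowflakes, and average distortion, *European J. Combin.* 26 (2005), 1180–1190.

[11] A. Naor, Metric dimension reduction: a snapshot of the Ribe program, *Proc. ICM 2018*; arXiv:1809.02376.

[12] A. Naor and K. Ren, A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction, arXiv:2609.01079.

[13] OpenAI, Subpolynomial dimension reduction in $L_p$, preprint, September 2026, github.com/openai/math.

[14] R. Rochberg and G. Weiss, Derivatives of analytic families of Banach spaces, *Ann. of Math.* 118 (1983), 315–347.

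[15] A. Schild, S. Rao and N. Srivastava, Localization of electrical flows, *Proc. 29th ACM–SIAM SODA*, 2018.
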